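# Averaging ties: the limits of RankBoost+

Claude

*Autonomous unpublished manuscript*

## Abstract

RankBoost+ combines binary weak rankers by minimizing a loss in which a tie costs the average of a correct and a reverse ranking. We determine what this rule gives up. Fix a finite list of binary weak rankers, and suppose that under every weighting of the training pairs one of them, or its complement, has rank loss at most $(1-\rho)/2$. RankBoost then reaches zero training rank loss for every $\rho>0$. We prove that RankBoost+ is guaranteed to do so if and only if $\rho\ge 1/2$. No algorithm that sees the sample only through tie-averaged losses, convex or not, and outputs a linear combination can lower this threshold. If such an algorithm may output an arbitrary ranking function, the exact condition is $\rho>1/3$, and the best worst-case training loss is $1/2-\Theta(\rho)$ as $\rho\to0$. Averaging ties therefore limits boosting to a constant factor in the advantage over chance. RankBoost+ itself can do far worse: as $\rho\to0$, its worst-case limiting training loss is $1-\Theta(\rho^2)$, even on complete bipartite samples.

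**Keywords** Ranking · Boosting · Ties · Lower bounds · RankBoost+

## 1 Introduction

Suppose a search engine is told, for many pairs of pages, which page a user preferred. It has a stock of yes-or-no tests, such as whether the query appears in the title, and it must combine them into a score that agrees with the preferences. Each test is a *binary weak ranker*. Since a test has only two outcomes, it ties many pairs, and the learner must decide what a tie should cost.

RankBoost (Freund et al. 2003) charges a weak ranker of weight $\eta$ a factor $e^{-\eta}$ for a correct ranking, $e^{\eta}$ for a reverse ranking, and $1$ for a tie. Connamacher et al. (2020) pointed out that this does not match the usual rank loss, in which a tie is half an error. They observed that matching it forces a tie to cost the average of the other two values, and they built RankBoost+ on this rule. They proved a convergence theorem and a bound on the training error, and they reported better test performance than RankBoost.

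Their bound decreases exponentially as long as a certain normalized derivative of the loss stays away from zero. This leaves open whether it is enough for the weak rankers to be better than chance, as it is for RankBoost. If not, one would like to know whether a different loss, step size or combining rule could restore that guarantee while keeping the treatment of ties.

We answer both questions for training loss on a fixed finite list of weak rankers. Let $\rho$ be the edge in the usual weak learning condition. Call an algorithm *tie-averaging* if it sees the sample only through losses that obey the averaging rule.

- RankBoost+ eventually ranks every pair correctly when $\rho\ge1/2$. For each $\rho<1/2$, no tie-averaging algorithm that outputs a linear combination has this guarantee.
- With arbitrary combining rules, a tie-averaging algorithm can have the guarantee exactly when $\rho>1/3$.
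- For $\rho\le1/5$, every tie-averaging algorithm has worst-case expected rank loss at least $1/2-9\rho$. A single weak ranker already achieves $1/2-\rho/2$.
- For small $\rho$, RankBoost+ can converge to a ranker that reverses all but an $O(\rho^2)$ fraction of a complete bipartite sample. This order is tight.

The closest earlier results show that minimizers of convex losses can be inaccurate. Long and Servedio (2010) defeat convex potential boosters with label noise, and Ben-David et al. (2012) bound the error of convex surrogates on non-separable data. Rudin and Wang (2018) give a non-separable sample on which the exponential loss and the rank loss prefer opposite orders. Helmbold and Long (2015) show that logistic regression with dropout can err on separable data. Our samples are noise-free and separable, and our general lower bounds require no convexity and no particular optimizer. Sharp thresholds for boosting also appear in Bressan et al. (2025), where the learners below the threshold are no better than random guesses. In our setting, RankBoost can boost the same weak rankers on both sides of the threshold.

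We begin by reviewing RankBoost+. We then define tie-averaging algorithms and establish their limits. Finally, we study the ranker to which RankBoost+ converges.

## 2 RankBoost+

Let $f_1,\dots,f_N$ be binary weak rankers. We identify an instance with its vector of weak ranker outputs, so that $x\in\{0,1\}^N$ and $f_s(x)=x_s$. A *sample* is a list of $m$ pairs $x\prec x'$, with repetitions allowed, in which $x'$ should be ranked higher. The *pattern* of a pair is
$$a=x'-x\in\{-1,0,1\}^N .$$
Its entries record which weak rankers reverse, tie and correctly rank the pair.

For a ranking function $g$, let $\hat R_1(g)$ be the fraction of pairs that $g$ reverses or ties. Let $\hat R_2(g)$ be the fraction it reverses plus half the fraction it ties. An *ensemble* is a function $g(x)=\eta\cdot x$ with $\eta\in\mathbb R^N$.

A sample has *full rank* if its patterns span $\mathbb R^N$. This is the linear independence of weak rankers that Connamacher et al. (2020) recommend. A sample is *complete bipartite* if it consists of all pairs from a list of negative instances and a list of positive instances. By repeating entries, we may specify these lists as any two distributions with rational probabilities.

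### 2.1 The weak learning condition

For $\rho>0$, a sample has *edge at least* $\rho$ if, for every distribution $D$ on its pairs, some $s$ satisfies $|\mathbb E_D\,a_s|\ge\rho$. This says that $f_s$ or $1-f_s$ has $D$-weighted $\hat R_2$ loss at most $(1-\rho)/2$. By the minimax theorem, it is equivalent to the existence of a vector $w$ with
$$\|w\|_1=1\qquad\text{and}\qquad w\cdot a\ge\rho\quad\text{for every pattern }a\text{ in the sample}.\tag{1}$$
See Rudin and Schapire (2009) for margins in ranking.

Under this condition, RankBoost with the best weak ranker in each round, and weights of either sign, has $\hat R_1\le(1-\rho^2)^{T/2}$ after $T$ rounds (Freund et al. 2003). Thus RankBoost eventually ranks every sample in our theorems perfectly.

### 2.2 The algorithm and its known guarantees

RankBoost+ minimizes
$$F_2(\eta)=\mathbb E\Big[e^{-\eta\cdot a}\prod_{s:\,a_s=0}\cosh\eta_s\Big],\tag{2}$$
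where the expectation is over a uniformly chosen pair. Since $\cosh\ge1$, this is an upper bound on the $\hat R_1$ loss of the ensemble.

The algorithm starts at $\eta^{(0)}=0$. Each round selects a coordinate that maximizes $|\partial_sF_2|$ and minimizes $F_2$ exactly along it. We write $g_t$ for the ensemble with weights $\eta^{(t)}$. If a weak ranker or its complement is perfect, the first round finds it, and we set this case aside. The efficient implementation in Connamacher et al. (2020) also discards linearly dependent weak rankers. We analyze the algorithm without this step, which has no effect on a sample of full rank.

Theorem 2 of Connamacher et al. (2020) states that
$$\hat R_2(g_T)\le\exp\Big(-\frac12\sum_{t=1}^T\delta_t^2\Big),\qquad \delta_t=\varepsilon_t^--\varepsilon_t^++\varepsilon_t^0\tanh\alpha_t'.\tag{3}$$
Here $\varepsilon_t^-$, $\varepsilon_t^+$ and $\varepsilon_t^0$ are the weighted fractions of pairs that the chosen weak ranker reverses, correctly ranks and ties, and $\alpha'_t$ is its accumulated weight. Weak learning guarantees a ranker with large $|\varepsilon^--\varepsilon^+|$, but the last term of $\delta_t$ may cancel this difference. Our results are consistent with (3). They show when that cancellation occurs and what it costs.

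## 3 Limits of averaging ties

This section defines the class of algorithms, gives a small example of what they cannot see, and states the bounds. The proofs are in Sect. A of the appendix.

### 3.1 Defining tie-averaging algorithms

A function $\ell:\{-1,0,1\}^N\to\mathbb R$ *averages ties* if, in each coordinate and for all values of the other coordinates,
$$\ell(\dots,0,\dots)=\tfrac12\,\ell(\dots,1,\dots)+\tfrac12\,\ell(\dots,-1,\dots).\tag{4}$$
For a loss that is a product of one factor per weak ranker, this is the rule derived in Sect. 3.1 of Connamacher et al. (2020). It is needed if two ties are to cost the same as one correct and one reverse ranking, as they do in $\hat R_2$.

A *tie-averaging algorithm* is given $N$ and $m$. It may ask for the exact sample mean of any function that averages ties, and it has no other access to the sample. Its queries may be adaptive and randomized, and its computation is unrestricted.

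A *completion* of a pattern $a$ is a vector $b\in\{-1,1\}^N$ that agrees with $a$ wherever $a$ is nonzero. Choose a uniform pair and then a uniform completion of its pattern. We call the distribution $\nu$ of the result the *split distribution* of the sample.

**Proposition 1** *A function $\ell$ averages ties if and only if $\ell(a)=\mathbb E[\ell(b)\mid a]$ for every $a\in\{-1,0,1\}^N$, where $b$ is a uniform completion. A tie-averaging algorithm can compute $\nu$, and the distribution of its output depends only on $N$, $m$ and $\nu$.*

The class therefore contains every method based on losses $\mathbb E_\nu\,\phi(\eta\cdot b)$. The function $\phi$ may be exponential, logistic or non-convex, and it may change between rounds. Shrinkage and penalties on the weights are also allowed.

**Proposition 2** *We have $F_2(\eta)=\mathbb E_\nu\,e^{-\eta\cdot b}$, so RankBoost+ is tie-averaging. With $G_t=\|\nabla F_2(\eta^{(t)})\|_\infty$,*
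$$F_2(\eta^{(t+1)})^2=F_2(\eta^{(t)})^2-G_t^2,\qquad\text{and hence}\qquad\sum_{t\ge0}G_t^2\le1.\tag{5}$$

In other words, RankBoost+ is AdaBoost (Freund and Schapire 1997) run on $\nu$, and (5) is the usual AdaBoost identity. The factorization of an exponential loss under independent feature noise is also used by van der Maaten et al. (2013).

### 3.2 The binary counter

Let $K=2^n-1$, and let $[i]\in\{0,1\}^n$ be the binary expansion of $i$, with coordinate $s$ having value $2^{s-1}$. The *counter* is the sample of $K$ pairs
$$[i]\prec[i+1],\qquad 0\le i<K.$$
Weights $w_s=2^{s-1}/K$ show that its edge is at least $1/K$.

An increment whose carry stops at bit $j$ has pattern
$$c^{(j)}=(\underbrace{-1,\dots,-1}_{j-1},\,1,\,\underbrace{0,\dots,0}_{n-j}).\tag{6}$$
This pattern occurs $2^{n-j}$ times. It also has $2^{n-j}$ completions, namely the sign vectors whose first $+1$ is in position $j$. So if each pair spreads one unit of mass over its completions, *every sign vector except $-\mathbf 1$ receives exactly one unit.*

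The split distribution is thus unchanged when the bits are permuted. A tie-averaging algorithm cannot even tell which bit is the most significant.

### 3.3 Theoretical limits of tie-averaging algorithms

Let $w$ satisfy (1). On any sample pair, the untied coordinates carry at least $\rho$ of the weight $\|w\|_1$, so the tied coordinates carry at most $1-\rho$. Therefore
$$w\cdot b\ge2\rho-1\qquad\text{for every }b\text{ in the support of }\nu.\tag{7}$$
This gives a guarantee for RankBoost+ that includes the endpoint $\rho=1/2$, where $F_2$ need not tend to zero.

**Theorem 1** *On every sample with edge at least $1/2$, RankBoost+ satisfies*
$$\sum_{t\ge0}\hat R_1(g_t)^4\le16.$$
*In particular, $\hat R_1(g_t)=0$ for all sufficiently large $t$. If the edge is at least $\rho>1/2$, then also $\hat R_1(g_T)\le(4\rho(1-\rho))^{T/2}$.*

No tie-averaging method for choosing the weights can improve on the constant $1/2$.

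**Theorem 2** *For every $0<\rho<1/2$ there is an $\epsilon>0$ such that every tie-averaging algorithm that outputs an ensemble has expected $\hat R_2$ loss at least $\epsilon$ on some full-rank sample with edge at least $\rho$. If $\rho<1/4$, the sample can be taken to be complete bipartite.*

Nonlinear combining rules move the threshold, but only to $1/3$.

**Theorem 3** *Some tie-averaging algorithm outputs a three-valued ranking function with $\hat R_1=0$ on every sample with edge greater than $1/3$. Every tie-averaging algorithm, whatever ranking functions it outputs, has expected $\hat R_2$ loss at least $1/6$ on some full-rank sample with edge at least $1/3$.*

In terms of weighted rank loss, ensembles need weak rankers with loss at most $1/4$, and arbitrary rules need loss below $1/3$. When the weak rankers are only slightly better than chance, the obstruction is much stronger.

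**Theorem 4** *Let $0<\rho\le1/5$. There are two full-rank samples, each with edge at least $\rho$, $O(\log(1/\rho))$ weak rankers and $O(1/\rho)$ pairs, such that every tie-averaging algorithm has*
$$\mathbb E\,\hat R_2\ge\tfrac12-9\rho$$
*on one of them, whatever ranking functions it outputs. RankBoost+ has at least this loss on both samples in every round. Conversely, some tie-averaging algorithm achieves $\hat R_2\le\frac12-\frac\rho2$ on every sample with edge at least $\rho$.*

The statement about every round means that early stopping cannot rescue RankBoost+, even if the stopping rule sees the true rank loss.

### 3.4 Why does RankBoost escape these bounds?

Connamacher et al. (2020) observed that the continuous variant of RankBoost selects each weak ranker and weight as though ties were averaged, but then reweights the pairs by $e^{-\eta\cdot a}$. This mismatch prevents it from minimizing $F_2$. It is also what lets it boost: the function $e^{-\eta\cdot a}$ violates (4), so it retains information that $\nu$ has lost.

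Another way out is to change the list of weak rankers. If each one is listed twice, then $a_s^2$ is a product of two different coordinates, and such a product averages ties on the enlarged list. The next section shows that RankBoost+ needs far more than two copies to benefit.

## 4 Running RankBoost+ to convergence

We now turn to complete bipartite samples. The proofs are in Sect. B of the appendix. First, the threshold for RankBoost+ remains $1/2$ in this setting.

**Theorem 5** *For every $0<\rho<1/2$ there is a full-rank complete bipartite sample with edge at least $\rho$ on which the RankBoost+ ensemble $g_t$ reverses a fixed nonempty set of pairs for all sufficiently large $t$.*

For small edges, almost every pair can be reversed. We allow each weak ranker to be listed $k$ times, with a separate accumulated weight for each copy. Connamacher et al. (2020) noted that such redundancy moves $F_2$ toward the RankBoost loss. The case $k=1$ is the one they recommend.

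**Theorem 6** *Let $\rho>0$, and run RankBoost+ with each weak ranker listed $k\ge1$ times.*

*(a) On every sample with edge at least $\rho$, $\ \limsup_t\hat R_1(g_t)\le e^{-k\rho^2/2}$.*

*(b) If $k\rho^2\le1/2000$, there is a complete bipartite sample, with edge at least $\rho$ and of full rank before copying, on which $g_t$ reverses at least a $1-560k\rho^2$ fraction of the pairs for all sufficiently large $t$.*

In this range the worst-case limiting loss is $1-\Theta(k\rho^2)$. As $\rho\to0$, it follows that $\Theta(1/\rho^2)$ copies are necessary and sufficient to guarantee a limit that is better than chance.

For $k=1$, the bound in (a) already follows from the first term of (3), since $|\delta_1|\ge\rho$. In the worst case, then, all later rounds together improve the exponent in (3) by only a constant factor.

## 5 Conclusion

Among tie-averaging algorithms that output ensembles, RankBoost+ guarantees zero training loss on the largest possible range of edges, $\rho\ge1/2$. For small edges, no algorithm in the class can guarantee more than a constant multiple of the advantage of one weak ranker. A variant that boosts arbitrarily weak rankers must therefore use information that averaging removes.

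These are worst-case results, and they do not conflict with the experiments of Connamacher et al. (2020). The value of $\epsilon$ that we obtain in Theorem 2 is very small near the threshold, and we have not optimized the constants in Theorems 4 and 6. For complete bipartite samples, the best threshold of a tie-averaging algorithm that outputs ensembles lies between $1/4$ and $1/2$. We leave its value open.

## A Proofs of the results in Sect. 3

**Proof of Proposition 1** Applying (4) to each zero coordinate in turn gives $\ell(a)=\mathbb E[\ell(b)\mid a]$. Conversely, conditioning this identity on one tied coordinate gives (4). Every query is therefore answered by $\mathbb E_\nu\,\ell(b)$, which proves the claim about the output. For $c\in\{-1,1\}^N$, the function $\prod_s(1+c_sa_s)/2$ averages ties and has sample mean $\nu(c)$. □

**Proof of Proposition 2** Given $a$, the tied coordinates of $b$ are independent uniform signs. Each contributes a factor $\cosh\eta_s$ to $\mathbb E[e^{-\eta\cdot b}\mid a]$, which gives (2).

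For the chosen coordinate $s$, put $W_\pm=\mathbb E[e^{-\eta^{(t)}\cdot b}\,\mathbf 1_{b_s=\pm1}]$. A step of size $\alpha$ gives loss $W_+e^{-\alpha}+W_-e^{\alpha}$. The square of its minimum is
$$4W_+W_-=(W_++W_-)^2-(W_+-W_-)^2=F_2(\eta^{(t)})^2-G_t^2.$$
Summing over $t$ and using $F_2(0)=1$ proves (5). □

**Proof of Theorem 1** Let $w$ satisfy (1), and write $\eta=\eta^{(t)}$. By (7), $0\le w\cdot b\le1$. Also
$$\mathbb E\big[(w\cdot b)e^{-\eta\cdot b}\big]=-w\cdot\nabla F_2(\eta)\le G_t.\tag{8}$$
Let $b'=2a-b$ be the completion that breaks every tie the opposite way. The pairs $(b,b')$ and $(b',b)$ have the same distribution. Since $2w\cdot a\ge1$,
$$\begin{aligned}
\hat R_1(g_t)&\le\mathbb E\big[2(w\cdot a)e^{-\eta\cdot a}\big]\\
&=2\,\mathbb E\big[(w\cdot b)\,e^{-\eta\cdot b/2}\,e^{-\eta\cdot b'/2}\big]\\
&\le2\sqrt{\mathbb E\big[(w\cdot b)^2e^{-\eta\cdot b}\big]\,F_2(\eta)}\ \le\ 2\sqrt{G_t}.
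\end{aligned}$$
The last line uses the Cauchy–Schwarz inequality, (8) and $F_2(\eta)\le1$. Now (5) gives $\sum_t\hat R_1(g_t)^4\le16$. As $\hat R_1$ is a multiple of $1/m$, only finitely many terms are nonzero.

If $\rho>1/2$, then (7) and (8) give $G_t\ge(2\rho-1)F_2(\eta)$. By (5), each round multiplies $F_2^2$ by at most $1-(2\rho-1)^2=4\rho(1-\rho)$. □

The lower bounds use products. The *product* of samples $A$ and $B$ contains the pair $(x,y)\prec(x',y')$ for every $x\prec x'$ in $A$ and every $y\prec y'$ in $B$. Its split distribution is the product of the two split distributions, so its $F_2$ is the product of the two losses. Its edge is at least that of either factor. It is complete bipartite if both factors are.

Call $B$ *affinely full* if no nonzero $\eta$ makes $\eta\cdot a$ constant on the patterns of $B$. If $A$ has full rank and $B$ is affinely full, their product has full rank. Indeed, a linear form that vanishes on all product patterns has a constant $B$ part. That part must be zero, and then so must the $A$ part.

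**Lemma 1** *Let $A$ have full rank and edge at least $\rho$. Let $B$ be affinely full and have the same split distribution as $A$. Suppose that, for a vector $u$ and an integer $r\ge1$, the convex hull of the patterns of $A$ contains $u$ and that of $B$ contains $-u/r$. Then the first conclusion of Theorem 2 holds, with samples that are products of copies of $A$ and $B$.*

**Proof** For $j=0,\dots,r$, let $S_j$ be the product of $r+1$ factors, with $A$ in position $j$ and $B$ elsewhere. These samples have full rank, edge at least $\rho$, the same size $m$ and the same split distribution.

The convex hull of the patterns of $S_j$ contains the vector $v_j$ that equals $u$ in block $j$ and $-u/r$ in the other blocks. Since $\sum_jv_j=0$, every $\eta$ has $\eta\cdot v_j\le0$ for some $j$. Its ensemble then ties or reverses a pair of $S_j$.

Thus the $\hat R_2$ losses of any ensemble on $S_0,\dots,S_r$ sum to at least $1/(2m)$. By Proposition 1, the algorithm's output has the same distribution on all these samples. We may therefore take $\epsilon=1/(2m(r+1))$. □

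**Proof of Theorem 2** Choose $r\ge1$ so that $r/q\ge\rho$, where $q=2r+1$. Let $A$ consist of the pairs $\mathbf 0\prec x'$ for all $x'\in\{0,1\}^q$ with exactly $r$ ones. Uniform weights show that its edge is at least $r/q$. Its patterns average to $u=(r/q)\mathbf 1$. Their differences include all differences of two unit vectors, so $A$ has full rank.

For each pair of $A$ and each of its $2^{r+1}$ completions $b$, put the pair $(\mathbf 1-b)/2\prec(\mathbf 1+b)/2$ in $B$. This pair has pattern $b$, so $A$ and $B$ have the same split distribution. For every coordinate, two patterns of $B$ differ in that coordinate alone, so $B$ is affinely full. The completions that set all ties to $-1$ average to $-\mathbf 1/q=-u/r$. Lemma 1 applies.

Now let $\rho<1/4$. Choose $n\ge3$ with $(2^{n-2}-1)/(2^n-1)\ge\rho$, and set $q=2^n-1$ and $r=2^{n-1}-1$. Index $q$ weak rankers by the nonzero vectors $s\in\mathbb F_2^n$. For nonzero $y\in\mathbb F_2^n$, let $h_y\in\{0,1\}^q$ be the Hadamard codeword $h_y(s)=\langle y,s\rangle$. These $q$ codewords average to $(2^{n-1}/q)\mathbf 1$.

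Draw $y$ and $z$ independently and uniformly from the nonzero vectors. Define two complete bipartite samples as follows, drawing all bits independently given $y$ and $z$.

- In $A$, the negative instance is $\mathbf 0$, and the positive instance has mean $\mathbf 1-(h_y+h_z)/2$.
- In $B$, the negative instance has mean $h_z/2$, and the positive instance has mean $\mathbf 1-h_y/2$.

In both cases the two instances are independent. Given $y$ and $z$, in both cases the completion has independent coordinates and mean $\mathbf 1-(h_y+h_z)/2$. Hence the split distributions agree.

The patterns of $A$ are nonnegative. They equal $1$ on the coordinates orthogonal to both $y$ and $z$, of which there are at least $2^{n-2}-1$. Uniform weights therefore give edge at least $\rho$.

For any $s$, choose $y$ and $z$ with $h_y(s)=1$ and $h_z(s)=0$. In both samples, bit $s$ of the positive instance can then be flipped on its own. So both samples are affinely full, and in particular have full rank.

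Finally, take $y=z$. The sample $A$ contains the patterns $\mathbf 1-h_y$, which average to $u=(r/q)\mathbf 1$. The sample $B$ contains the patterns $\mathbf 1-2h_y$, which average to $-\mathbf 1/q=-u/r$. Lemma 1 applies again. □

**Proof of Theorem 3** Call an ordered pair $(z,z')$ of points of $\{0,1\}^N$ *admissible* if every completion of $z'-z$ lies in the support of $\nu$. Let $\mathcal L$ be the set of first entries of admissible pairs, and let $\mathcal U$ be the set of second entries. The algorithm computes $\nu$ and returns
$$g=\mathbf 1_{\mathcal U}-\mathbf 1_{\mathcal L}.$$

Let $w$ satisfy (1) with $\rho>1/3$, and define
$$H(z)=\sum_{s:\,w_s>0}w_sz_s+\sum_{s:\,w_s<0}|w_s|(1-z_s).$$
Then $H(z')-H(z)=w\cdot(z'-z)$.

For an admissible $(z,z')$, let $p$ be the sum of $|w_s|$ over the coordinates with $w_s(z'_s-z_s)>0$. A completion that breaks every tie against the sign of $w$ has $w\cdot b=2p-1$, so (7) gives $p\ge\rho$. These coordinates contribute $p$ to $H(z')$ and nothing to $H(z)$. Consequently $H\ge\rho$ on $\mathcal U$ and $H\le1-\rho$ on $\mathcal L$.

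Every sample pair $x\prec x'$ is admissible, so $x\in\mathcal L$ and $x'\in\mathcal U$. If we also had both $x\in\mathcal U$ and $x'\in\mathcal L$, then
$$\rho\le H(x')-H(x)\le1-2\rho,$$
which contradicts $\rho>1/3$. Hence $g(x')-g(x)=2-\mathbf 1_{\mathcal U}(x)-\mathbf 1_{\mathcal L}(x')\ge1$.

For the lower bound, take the counter with $n=2$ and the same counter with its bits exchanged. They consist of the consecutive pairs in
$$00\prec10\prec01\prec11\qquad\text{and}\qquad00\prec01\prec10\prec11.$$
Both have full rank and edge at least $1/3$. By Sect. 3.2 they have the same split distribution. Their middle pairs are opposite, so the two $\hat R_2$ losses of any ranking function sum to at least $1/3$. Proposition 1 finishes the proof. □

**Proof of Theorem 4** Let $n\ge1$ and $K=2^n-1$. We use the $n$ counter bits and two extra bits. The sample $S^+$ has the following $2K+6$ pairs.

1. For each $0\le i<K$, the pairs $([i],01)\prec([i+1],10)$ and $([i],10)\prec([i+1],01)$.
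2. Two copies each of $([K],00)\prec([0],10)$ and $([K],00)\prec([0],01)$.
3. Two copies of $([0],00)\prec([K],11)$.

The sample $S^-$ is obtained by complementing the counter bits, which replaces each $[i]$ by $[K-i]$.

*Edge and rank.* Give counter bit $s$ weight $2^{s-1}$, and give each extra bit weight $K+1$. Pairs of types 1 and 2 have score difference $1$, and pairs of type 3 have a larger difference. The weights sum to $3K+2$, so the edge is at least $1/(3K+2)$.

Suppose a linear form vanishes on all patterns. Subtracting the two patterns of type 1 for the same $i$ shows that the two extra weights are equal. Adding them shows that the counter weights are orthogonal to every $c^{(j)}$, and hence zero. Type 3 then forces the extra weights to be zero. So $S^+$ has full rank. Complementing bits preserves both the edge and the rank.

*The split distributions agree.* Let each pair of $S^+$ spread one unit of mass over its completions.

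- By Sect. 3.2, type 1 puts one unit on each of $(b,1,-1)$ and $(b,-1,1)$, for every $b\in\{-1,1\}^n$ except $-\mathbf 1$.
- Type 2 supplies the two missing units for $b=-\mathbf 1$, and it puts two units on $(-\mathbf 1,1,1)$.
- Type 3 puts two units on $(\mathbf 1,1,1)$.

The total is invariant under negating the counter coordinates. Therefore $S^+$ and $S^-$ have the same split distribution.

*Most preferences are opposite.* The pairs of type 1 in $S^-$ are exactly the reversals of the pairs of type 1 in $S^+$. So the two $\hat R_2$ losses of any ranking function sum to at least $2K/(2K+6)$. By Proposition 1, a tie-averaging algorithm has expected loss at least
$$\frac{K}{2K+6}=\frac12-\frac3{2(K+3)}\tag{9}$$
on one of the samples. Choose the largest $n$ with $1/(3\cdot2^n-1)\ge\rho$, which exists because $\rho\le1/5$. Then $K+3>2^n>1/(6\rho)$, and (9) exceeds $1/2-9\rho$.

*RankBoost+.* On either sample, $F_2$ is unchanged when all counter weights are negated. Its partial derivatives in those weights therefore vanish whenever they are all zero, and RankBoost+ never changes them. For each $i$, the two pairs of type 1 then have opposite score differences and together count as one error. This gives (9) in every round.

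*The converse.* Each function $a\mapsto a_s$ averages ties. Choose $s$ to maximize $|\mathbb E\,a_s|$, and return $f_s$ or $-f_s$ according to the sign of $\mathbb E\,a_s$. The loss is $(1-|\mathbb E\,a_s|)/2\le(1-\rho)/2$. □

## B Analysis of RankBoost+ on bipartite samples

**Lemma 2** *Suppose every weak ranker ties some pair. Then the Hessian of $F_2$ is positive definite everywhere. If also $\nabla F_2(\eta^*)=0$, then $\eta^{(t)}\to\eta^*$.*

**Proof** For each $s$, the support of $\nu$ contains two vectors that differ only in coordinate $s$. The support thus spans $\mathbb R^N$, and the Hessian $\mathbb E[bb^\top e^{-\eta\cdot b}]$ is positive definite.

Hence $\eta^*$ is the only stationary point and the unique minimizer. A convex function on $\mathbb R^N$ with a unique minimizer has bounded sublevel sets, so the iterates are bounded. By (5), their gradients tend to zero. Every limit point is therefore $\eta^*$. □

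Both constructions below are products of two samples. The first factor supplies the edge, and the second makes a larger contribution of the wrong sign. Since $F_2$ factorizes, stationary points of the factors together form a stationary point of the product.

**Proof of Theorem 5** Choose $d\ge1$ with $(2d-1)/(4d-1)\ge\rho$. The first factor has $4d-1$ weak rankers. Its positive instances are all vectors with exactly $d$ zeros, and its negative instances are all vectors with exactly $d$ ones. Every pattern sums to $2d-1$, which gives the edge. Differences of patterns include all differences of two unit vectors, so this factor has full rank.

When the zeros of the positive instance are disjoint from the ones of the negative instance, the pattern has $2d$ ties and $2d-1$ entries equal to $1$. Thus every weak ranker ties some pair, and there are completions with sums $-1$ and $4d-1$. It follows that $F_2(\theta\mathbf 1)\to\infty$ as $\theta\to\pm\infty$. Let $\theta^*$ minimize this function. By symmetry, all partial derivatives at $\theta^*\mathbf 1$ are equal, so they all vanish. At this point every pair has score difference $(2d-1)\theta^*$.

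The second factor has one weak ranker. For a rational $\epsilon\in(0,1/2)$, it equals $0$ on an $\epsilon$ fraction of the positives and $1$ on an $\epsilon$ fraction of the negatives. This sample has ties and is affinely full. Its loss is $(1-\epsilon)e^{-\beta}+\epsilon e^{\beta}$, which is stationary at $\beta^*=\frac12\ln\frac{1-\epsilon}{\epsilon}$.

Take $\epsilon$ small enough that $\beta^*>(2d-1)\theta^*$. At the stationary point of the product, every pair reversed by the last weak ranker has negative score difference. These pairs form an $\epsilon^2$ fraction of the sample, and Lemma 2 finishes the proof. □

**Proof of Theorem 6(a)** Let $w$ satisfy (1), and give each copy of $f_s$ weight $\rho w_s$. Using $\cosh z\le e^{z^2/2}$ in (2), we get
$$F_2\le\exp\big(-k\rho^2+k\rho^2\|w\|_2^2/2\big)\le e^{-k\rho^2/2}.$$
On a finite sample with finitely many weak classifiers, AdaBoost with the largest absolute edge in each round drives the exponential loss to its infimum (Collins et al. 2002). The distribution $\nu$ has rational probabilities, so Proposition 2 gives $F_2(\eta^{(t)})\to\inf F_2$. This convergence is also Theorem 3 of Connamacher et al. (2020). Since $\hat R_1\le F_2$, the claim follows. □

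**Proof of Theorem 6(b)** Let $n$ be the largest integer with $2^{-n-1}\ge\rho$. Then
$$4^n>\frac1{16\rho^2}\ge125k,\tag{10}$$
so $n\ge4$. Let $L$ be the largest odd integer that is at most $4^n/(5k)$. Then $L\ge25$.

*Step 1: a bipartite sample from templates.* Take templates $c\in\{-1,0,1\}^d$ with probabilities $p_c$. We use $2d$ weak rankers, grouped into $d$ twins.

- A negative instance is independently and uniformly $01$ or $10$ on each twin.
- A positive instance first draws a template $c$. On twin $s$ it is $11$ if $c_s=1$, it is $00$ if $c_s=-1$, and it is independently and uniformly $01$ or $10$ if $c_s=0$.

Every weak ranker ties some pair.

Give weight $\theta_s/k$ to each of the $k$ copies of both rankers in twin $s$. A pair with template $c$ then has score difference $c\cdot\theta$. Put $C(z)=\cosh^k(z/k)$. On these weights, $F_2$ equals
$$\Phi(\theta)=\sum_cp_c\prod_s\kappa_{c_s}(\theta_s),\qquad\kappa_{\pm1}(z)=e^{\mp z}C(z),\qquad\kappa_0(z)=\frac{1+C(z)^2}2.$$
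To see this, note that exactly one ranker of the twin ties when $c_s=\pm1$. When $c_s=0$, it is equally likely that both tie or that one is correct and the other reversed.

The loss is invariant under permuting the copies of a ranker and under exchanging the two rankers of a twin. So the $2k$ partial derivatives within a twin are equal at these weights, and a stationary point of $\Phi$ gives a stationary point of $F_2$.

With $\tau(z)=\tanh(z/k)$, we have
$$(\ln\kappa_{\pm1})'=\mp1+\tau,\qquad(\ln\kappa_0)'=\sigma:=\frac{2C^2}{1+C^2}\,\tau.$$
Since $C\ge1$, we have $\sigma(z)\ge\tau(z)\ge0$ for $z\ge0$.

*Step 2: a factor with very small score differences.* Take $d=n$ and the templates $c^{(1)},\dots,c^{(n)}$ of (6). Before copying, weight $2^{s-1}$ on both rankers of twin $s$ gives every pair score difference $1$. The edge is therefore at least $1/(2(2^n-1))\ge\rho$, whatever the template probabilities.

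We choose these probabilities so that $\theta_s=\lambda2^{s-1}$ is stationary for a small $\lambda>0$. For $\lambda\ge0$, write $\tau_s=\tau(\theta_s)$ and $\sigma_s=\sigma(\theta_s)$, and define
$$Q_1=1,\qquad 2Q_{s+1}=Q_s-\tau_sQ_s-\sigma_s(1-Q_s)\quad(1\le s\le n).\tag{11}$$
Because $\sigma_s\ge\tau_s\ge0$, induction gives
$$Q_s\le2^{1-s}\qquad\text{and}\qquad2Q_{s+1}\le Q_s-\tau_s.\tag{12}$$

At $\lambda=0$ we have $Q_{n+1}=2^{-n}>0$. At $\lambda=5k4^{-n}$ we have
$$\tau_n=\tanh\big(\tfrac54\,2^{1-n}\big)>2^{1-n},$$
by $\tanh z\ge z-z^3/3$ and $n\ge4$. There (12) gives $Q_{n+1}<0$. By continuity, we can fix $\lambda$ with
$$0<\lambda<5k4^{-n}\le1/L\qquad\text{and}\qquad Q_{n+1}=0.$$

Backward induction in (12) now gives $Q_s>Q_{s+1}\ge0$. The numbers $q_j=Q_j-Q_{j+1}$ are thus positive and sum to one. Give template $c^{(j)}$ probability proportional to $q_j/\prod_s\kappa_{c^{(j)}_s}(\theta_s)$. Coordinate $s$ of $c^{(j)}$ is $-1$, $1$ or $0$ according as $j>s$, $j=s$ or $j<s$. Hence, by (11),
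$$\partial_s\ln\Phi(\theta)=Q_{s+1}(1+\tau_s)+(Q_s-Q_{s+1})(-1+\tau_s)+(1-Q_s)\sigma_s=0.$$
At this stationary point, every pair has score difference $\lambda<1/L$.

The probabilities just chosen may be irrational. The Hessian argument of Lemma 2 applies to real probabilities as well, so by the implicit function theorem the stationary point varies continuously with them. We replace them by nearby positive rational probabilities for which all score differences remain below $1/L$.

*Step 3: a factor that reverses most pairs.* Take $d=L$. The template is $\mathbf 1$ with probability $7/(L+7)$. Otherwise it is uniform among the vectors in $\{-1,1\}^L$ with sum $-1$. When every $\theta_s$ equals $z$,
$$\Phi=C(z)^L\,\frac{Le^{z}+7e^{-Lz}}{L+7}.$$
This function is convex, being a restriction of $F_2$ to a line, and it tends to infinity with $z$. Since $L\ge25$, the derivative of its logarithm at $z=1/L$ is
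$$L\tanh\frac1{kL}-\frac{7/e-e^{1/L}}{e^{1/L}+7/(eL)}\ \le\ 1-\frac{1.5}{1.2}\ <\ 0.$$
It therefore has a minimizer $z^*>1/L$. By symmetry among the twins, $z^*\mathbf 1$ is stationary for $\Phi$. At this point, an $L/(L+7)$ fraction of the pairs have score difference $-z^*<-1/L$.

*Step 4: the product.* The product of the two factors is complete bipartite and has edge at least $\rho$. At its stationary point, at least an $L/(L+7)$ fraction of the pairs have strictly negative score difference. By Lemma 2, $g_t$ reverses all of them for sufficiently large $t$. By the choice of $L$ and (10),
$$\frac7{L+7}\le35k\,4^{-n}\le560k\rho^2.$$

It remains to check the rank before copying. In either factor, a linear form that is constant on the patterns gives equal weight $\theta_s$ to the two rankers of twin $s$, because a negative instance can switch between $01$ and $10$ on that twin. Its value on a pair with template $c$ is then $c\cdot\theta$.

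The templates of Step 2 are linearly independent, so that factor has full rank. In Step 3, constancy on the templates with sum $-1$ forces all $\theta_s$ to equal some $z$. Comparing with the template $\mathbf 1$ gives $-z=Lz$, so $z=0$. That factor is therefore affinely full, and the product has full rank. □

## References

Ben-David, S., Loker, D., Srebro, N., & Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In *Proceedings of the 29th International Conference on Machine Learning*.

Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., & Thiessen, M. (2025). Of dice and games: A theory of generalized boosting. In *Conference on Learning Theory*. arXiv:2412.08012.

Collins, M., Schapire, R. E., & Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, *48*, 253–285.

Connamacher, H., Pancha, N., Liu, R., & Ray, S. (2020). RankBoost+: An improvement to RankBoost. *Machine Learning*, *109*, 51–78.

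Freund, Y., Iyer, R., Schapire, R. E., & Singer, Y. (2003). An efficient boosting algorithm for combining preferences. *Journal of Machine Learning Research*, *4*, 933–969.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*(1), 119–139.

Helmbold, D. P., & Long, P. M. (2015). On the inductive bias of dropout. *Journal of Machine Learning Research*, *16*, 3403–3454.

Long, P. M., & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, *78*(3), 287–304.

Rudin, C., & Schapire, R. E. (2009). Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, *10*, 2193–2232.

Rudin, C., & Wang, Y. (2018). Direct learning to rank and rerank. In *Proceedings of the 21st International Conference on Artificial Intelligence and Statistics*. arXiv:1802.07400.

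van der Maaten, L., Chen, M., Tyree, S., & Weinberger, K. Q. (2013). Learning with marginalized corrupted features. In *Proceedings of the 30th International Conference on Machine Learning*.
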